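# A SHARP SMOOTHNESS THRESHOLD FOR ALMOST SURE STABLE UNIQUENESS IN LINEAR SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong uniqueness is topologically generic among solvable linear semi-infinite optimization (LSIO) problems with bounded gradients. We determine when it holds almost everywhere. Consider problems with $n\ge2$ variables, indexed by a cube, with coefficients of class $C^\kappa$. We prove that almost every such problem with finite value, in the sense of prevalence, is stably strongly unique if and only if $0<\kappa<2$.

The positive part comes from a smoothed analysis on an arbitrary compact index set in $\mathbb R^d$. Suppose that the gradients are $\beta$-Hölder, that the continuous right-hand side receives Gaussian noise of smoothness $\alpha<2\beta$, and that the cost is independent with bounded density. Then a problem with finite value almost surely has exactly $n$ active constraints at its solution and satisfies the Nürnberger condition. On uniformly regular problems, the distance to the loss of strong uniqueness is smaller than $\varepsilon$ with probability $O(\varepsilon^{\min\{1,\,2\beta/\alpha-1\}})$, up to logarithms. This exponent is optimal for $\beta=1$. An application to multivariate Chebyshev approximation is given.

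**Key words.** Linear semi-infinite optimization, stable strong uniqueness, Nürnberger condition, prevalence, smoothed analysis.

**Mathematics Subject Classification.** 90C34, 90C31, 41A52, 60G15.

## 1 Introduction

We study how likely it is that an LSIO problem in $\mathbb R^n$,

$$\pi:\ \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,\tag{1}$$

has a strongly unique solution and keeps this property under uniformly small perturbations of $(a,b,c)$. For finite $T$, almost every solvable problem is of this kind. For infinite $T$ the feasible set may be curved, and the answer is no longer clear. The question matters because strong uniqueness underlies the fast convergence of exchange methods [17] and the local linearity of the optimal value in the costs [9].

Nürnberger (1985, [21]) characterized stable strong uniqueness for continuous problems, and Helbig and Todorov (1998, [16]) did so for problems with bounded gradients. Goberna, López and Todorov (2003, [11]) showed that strong uniqueness holds on an open dense subset of the solvable problems with bounded gradients. Our starting point is the paper of Goberna, Todorov and Vera de Serio (2012, [12]) on unbounded gradients, whose final example shows that such a generic result fails without boundedness. These results are topological. They do not say whether the exceptional problems are negligible in measure, or how large a perturbation a typical problem tolerates.

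Results in measure exist in other settings. For a compact semi-algebraic feasible set, Bolte, Daniilidis and Lewis [5] obtain uniqueness and quadratic growth for almost every cost; quadratic growth is weaker than strong uniqueness. Smoothed analysis [23] gives quantitative results for finitely many constraints. Examples are the stability radii over 0/1 polytopes in [8] and the analysis of random right-hand sides in [2].

The closest semi-infinite results known to us concern convex hulls of particular processes. The problem with $n=2$ and $a_t=(1,t)$ computes the concave majorant of $b$. This was studied by Groeneboom [14] for Brownian motion, and by Sinai [22] and Molchan [20] for integrated ordinary and fractional Brownian motion with a parabolic drift. Eldan [7] proved that facets cover almost all of the boundary of the convex hull of a Brownian path in $\mathbb R^n$. These works use the Markov property or persistence estimates for the process at hand. Here $T$, $a$ and the mean of $b$ have no such structure.

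We prove the following results.

* **Almost sure stability** (Theorem 4.3). Let $T\subset\mathbb R^d$ be compact, $a$ be $\beta$-Hölder with $0<\beta\le1$, and $b$ be continuous. Add to $b$ a Gaussian noise of order $\alpha<2\beta$, for instance a Matérn field of smoothness $\alpha$ and arbitrarily small amplitude. Then, almost surely and for almost every $c$, a problem with finite value is stably strongly unique, with exactly $n$ active constraints.
* **Tail bounds** (Theorem 5.3). Let also $c$ be independent with bounded density, and put $p=\max\{1,\alpha/\beta\}$. On problems with fixed bounds and fixed primal and dual Slater margins, and up to logarithms, the strong uniqueness constant is below $\varepsilon$ with probability $O(\varepsilon^{2-p})$. The distance to the loss of strong uniqueness is below $\varepsilon$ with probability $O(\varepsilon^{2/p-1})$. The constants do not depend on the compact set $T\subset[0,1]^d$, so they are uniform over discretizations. Both exponents are optimal for $\beta=1$.
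* **The threshold** (Theorem 6.1). For $n\ge2$ and $C^\kappa$ data on a cube, stable strong uniqueness holds for almost every problem with finite value exactly when $0<\kappa<2$. In particular, for continuous problems the answers in category and in measure differ.

The main idea is that the optimal value is concave in $c$ and convex in $b$, and that its gradient in $b$ is the optimal dual measure. An integration by parts then bounds the mean square speed of this measure as $c$ varies. With fewer than $n$ active constraints, the atoms of the measure would have to slide along $T$, and for rough noise the bound forbids this.

Section 2 fixes the notation and the noise model, and Section 3 contains the deterministic tools. Section 4 proves the almost sure result, and Section 5 the tail bounds and their optimality. Section 6 establishes the threshold and the application to Chebyshev approximation.

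## 2 Preliminaries

We write $\|\cdot\|$ for the Chebyshev norm of vectors and the supremum norm of functions, $\|\cdot\|_1$ for the $\ell_1$ norm, and $|\cdot|$ for the Euclidean norm. The canonical basis is $e_1,\dots,e_n$, and $\ell(r):=1+|\log r|$. Measures on $T$ are finite and nonnegative.

As in [12], $\Pi$ is the space of all problems $\pi=(a,b,c)$ with given $n$ and $T$, with the uniform distance. A problem belongs to $\Pi_{SU}$ if there are a feasible $\bar x$ and $\gamma>0$ such that

$$c'x\ge c'\bar x+\gamma\|x-\bar x\|\quad\text{for all feasible }x.$$

Let $\gamma(\pi)$ be the supremum of these constants, with $\gamma(\pi)=0$ if $\pi\notin\Pi_{SU}$. Clearly,

$$\|\tilde c-c\|_1<\gamma(\pi)\ \Longrightarrow\ \bar x\text{ is the strongly unique solution of }(a,b,\tilde c).\tag{2}$$

The *radius of strong uniqueness* is

$$\rho(\pi):=\operatorname{dist}(\pi,\Pi\setminus\Pi_{SU}).$$

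Thus $\pi$ is *stably strongly unique*, that is, $\pi\in\operatorname{int}\Pi_{SU}$, if and only if $\rho(\pi)>0$. The perturbations allowed here need not be continuous.

A problem is *continuous* if $T$ is compact and $a,b$ are continuous. Given $R\ge1$, we call a continuous problem *$R$-regular* if:

* $\|b\|\le R$ and $\|c\|\le R$;
* some $\hat x$ with $\|\hat x\|\le R$ satisfies $a_t'\hat x\ge b_t+1/R$ for all $t$;
* every $\tilde c$ with $\|\tilde c-c\|\le1/R$ equals $\int a\,d\nu$ for a measure $\nu$ of mass at most $R$.

It is *regular* if it is $R$-regular for some $R$. Equivalently, it satisfies the Slater condition and $c\in\operatorname{int}\operatorname{cone}\{a_t,t\in T\}$.

From Lemma 3.4 to the end of Section 5, $T$ is a nonempty compact subset of $[0,1]^d$ and, for some $\beta\in(0,1]$,

$$\|a_t\|\le R,\qquad\|a_t-a_\tau\|\le R\|t-\tau\|^\beta\qquad(t,\tau\in T).\tag{3}$$

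Any compact subset of $\mathbb R^d$ can be placed in the cube by an affine rescaling.

**Definition 2.1** *Let $\alpha>0$ and $0<\sigma\le1$. A centered Gaussian random element $\xi$ of $C(T)$, with Cameron–Martin space $H$, is a noise of order $\alpha$ and size $\sigma$ if every $\psi$ in the Sobolev space $W^{\alpha+d/2,2}(\mathbb R^d)$ satisfies*

$$\psi|_T\in H\quad\text{and}\quad\|\psi|_T\|_H\le\sigma^{-1}\|\psi\|_{W^{\alpha+d/2,2}}.$$

The basic example is the *Matérn field of order $\alpha$*, the stationary Gaussian field with spectral density proportional to $(1+|y|^2)^{-\alpha-d/2}$. Its Cameron–Martin space consists of these Sobolev functions, and its paths are of class $C^\kappa$ for every $\kappa<\alpha$ (see [24]).

We use three standard facts (see [4]).

**(G1)** If $A:\mathbb R^N\to H$ is linear with $\|Az\|_H\le|z|$, then $\xi$ has the law of $Ag+\tilde\xi$, where $g$ is standard Gaussian in $\mathbb R^N$ and $\tilde\xi$ is an independent random element of $C(T)$. To see this, write the component of $\xi$ in the range of $A$ as $Ag+(I-AA^*)^{1/2}\tilde g$, with $\tilde g$ an independent standard Gaussian vector in that range.

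**(G2)** For $\psi\in H$ there is a centered Gaussian variable $\hat\psi(\xi)$, of variance $\|\psi\|_H^2$, such that for all Borel sets $S$ and all $y\in\mathbb R$,

$$\mathbb P(\xi+y\psi\in S)=\mathbb E\left[1_S(\xi)\exp\left(y\hat\psi(\xi)-\tfrac12y^2\|\psi\|_H^2\right)\right].$$

**(G3)** A centered Gaussian measure on a separable Banach space gives positive mass to every ball centered at the origin.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(t)=1$ for $\|t\|\le1$ and $\varphi(t)=0$ for $\|t\|\ge2$. For $0<r\le1$ put $\varphi_{r,j}(t):=\varphi(t/r-j)$, where $j$ runs over the $O(r^{-d})$ elements of $\mathbb Z^d$ for which this function does not vanish identically on $T$. Let $j_r(t)$ be the coordinatewise integer part of $t/r$. Then

$$\varphi_{r,j_r(t)}(t)=1,\qquad\varphi_{r,j_r(t)}(\tau)=0\ \text{ if }\|\tau-t\|\ge3r.\tag{4}$$

At most $4^d$ of these functions are nonzero at any point. Hence, for integers $k\ge0$, the $W^{k,2}$ norm of $\sum_jz_j\varphi_{r,j}$ is $O(r^{d/2-k}|z|)$. By interpolation,

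$$\Big\|\sum_jz_j\varphi_{r,j}\Big\|_H\le C_0\,\sigma^{-1}r^{-\alpha}|z|.\tag{5}$$

Given $b\in C(T)$ and a noise $\xi$, we identify a pair $(f,c)\in C(T)\times\mathbb R^n$ with the problem $(a,f,c)$. Let $Q$ be the product of the law of $f=b+\xi$ and Lebesgue measure in $c$. If $c$ is random, independent of $\xi$, and has a density bounded by $K$, then every event $E$ has probability at most $KQ(E)$.

The sets and functions measured below are Borel, because the optimality conditions are closed and bounded sets of points and of measures are relatively compact. The letter $C$ denotes constants that depend only on $n,d,\alpha,\beta,R$, and on a truncation level $L$ when one is present. They do not depend on $T$, $b$ or $\sigma$.

## 3 Nondegenerate problems and known results

Let $\pi$ be continuous, and let $T(x)$ be the set of active indices at a feasible point $x$. Under the Slater condition, $x$ is optimal if and only if $c\in\operatorname{cone}\{a_t,t\in T(x)\}$ [10, Theorem 7.1]. Together with (2), this shows that

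$$\text{under the Slater condition, a strongly unique solution has at least }n\text{ active indices.}\tag{6}$$

The next result is the continuous case of [16, Theorem 4.1]; see also [21] and [12, Theorem 3.2].

**Theorem 3.1** *A continuous problem satisfying the Slater condition belongs to $\operatorname{int}\Pi_{SU}$ if and only if it satisfies the Nürnberger condition: at some feasible point, $c$ lies in the cone generated by the active gradients, but not in a cone generated by fewer than $n$ of them.*

**Definition 3.2** *A continuous problem is nondegenerate if some feasible $\bar x$ has exactly $n$ active indices $t_1,\dots,t_n$, the vectors $a_{t_i}$ are linearly independent, and $c=\sum_i\lambda_ia_{t_i}$ with all $\lambda_i>0$.*

In that case, a small step from $\bar x$ in a direction $u$ with $a_{t_i}'u=1$ for all $i$ gives a Slater point. So nondegenerate problems belong to $\operatorname{int}\Pi_{SU}$ by Theorem 3.1.

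A *multiplier* of $\pi$ is a measure $\mu$ with $\int a\,d\mu=c$ that is supported on $T(x)$ for some feasible $x$. Then $x$ is optimal, $\int b\,d\mu$ is the optimal value, and $\mu$ is supported on the active set of every optimal point.

**Lemma 3.3** *If $\pi$ has exactly one multiplier $\mu$, then $\mu$ consists of at most $n$ atoms, with linearly independent gradients. If there are $n$ atoms, then $\pi$ is nondegenerate.*

**Proof.** The vector $c$ lies in the cone of the active gradients, so the first claim follows from Carathéodory's theorem. Suppose that there are $n$ atoms $t_i$ and a further active index $\tau$. Write $a_\tau=\sum_iy_ia_{t_i}$. Then $\mu+\eta(\delta_\tau-\sum_iy_i\delta_{t_i})$ is a second multiplier for small $\eta>0$, a contradiction. $\square$

For a nondegenerate problem let $B:=\{t_1,\dots,t_n\}$, let $A$ be the matrix with columns $a_{t_i}$, and put

$$s(t):=a_t'\bar x-b_t,\qquad w:=\min_{\|u\|=1}\|A'u\|,\qquad\theta:=w\min_i\lambda_i.$$

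Thus $s$ is the slack at the solution, and $w$ measures the thickness of the active cone. Under (3), $0<w\le nR$.

**Lemma 3.4** *Let $\pi$ be nondegenerate. Then:*

*(i) $\gamma(\pi)\ge\theta$.*

*(ii) $\|c-\int a\,d\nu\|_1\ge\theta$ for every measure $\nu$ supported on a proper subset of $B$.*

*(iii) $\|t_i-t_j\|^\beta\ge w/(nR)$ for $i\ne j$.*

*(iv) $|A^{-1}e_k|^2\ge1/(nw^2)$ for some $k$.*

**Proof.** For feasible $x$, the numbers $a_{t_i}'(x-\bar x)$ are nonnegative, and the largest is at least $w\|x-\bar x\|$. This gives (i).

Let $u_1,\dots,u_n$ be the basis dual to $a_{t_1},\dots,a_{t_n}$, so that $\|u_i\|\le1/w$. If $\nu$ in (ii) has no mass at $t_i$, then $\lambda_i=u_i'(c-\int a\,d\nu)$, which gives (ii). The identity $1=u_i'(a_{t_i}-a_{t_j})$ and (3) give (iii).

Finally, take $u$ and $k$ with $\|u\|=|e_k'u|=1$ and $\|A'u\|=w$. Then $1=|(A'u)'A^{-1}e_k|\le w\sqrt n\,|A^{-1}e_k|$. $\square$

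The next lemma shows that a small radius has only two possible causes. Either $\theta$ is small, or some constraint away from $B$ is almost active.

**Lemma 3.5** *There are $L,C_1\ge1$ and $\varepsilon_0>0$, depending only on $n$ and $R$, such that every $R$-regular problem $\pi$ has the following properties.*

*(i) It is solvable and has a multiplier. All its optimal solutions have norm less than $L$, and all its multipliers have mass less than $L$.*

*(ii) If $\pi$ is nondegenerate, $\rho(\pi)<\varepsilon\le\varepsilon_0$ and $\theta>C_1\varepsilon$, then there is $t\in T$ such that $\delta:=\operatorname{dist}(t,B)$ satisfies*

$$\delta^\beta\ge\theta/C_1\qquad\text{and}\qquad s(t)\le C_1\varepsilon\,\delta^\beta/\theta.$$

**Proof.** Put $\varepsilon_0:=1/(4nR^2)$, and let $\pi_1=(a^1,b^1,c^1)\in\Pi$ be within distance $\varepsilon\le\varepsilon_0$ of $\pi$. Without changing its feasible set, we regard $\pi_1$ as a continuous problem indexed by the closure $T_1$ of $\{(t,a^1_t,b^1_t),t\in T\}$. Every $(t,a^*,b^*)\in T_1$ satisfies $\|(a^*,b^*)-(a_t,b_t)\|\le\varepsilon$. In particular, $\hat x$ has slack at least $1/(2R)$ in all constraints of $\pi_1$.

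Let $x$ be feasible for $\pi_1$. Then $a_t'x\ge-R-\varepsilon(1+n\|x\|)$ for all $t$. Choose $\tilde c$ with $\|\tilde c-c\|\le1/R$ and $\tilde c'x=c'x-\|x\|/R$. Integrating the previous inequality against a measure of mass at most $R$ that represents $\tilde c$, we get

$$(c^1)'x\ge\frac{\|x\|}{2R}-2R^2.$$

So $\pi_1$ is solvable, and comparison with $\hat x$ bounds its optimal solutions $x^1$. By the Slater condition it has a multiplier. Every multiplier has mass at most $2R\,(c^1)'(\hat x-x^1)$. Let $L\ge1$ exceed both bounds. The case $\pi_1=\pi$ gives (i).

For (ii), choose $\pi_1\notin\Pi_{SU}$. By Carathéodory's theorem, $c^1=\sum_{i=1}^k\nu_ia_i^*$, where $\nu_i>0$, the indices $(\tau_i,a_i^*,b_i^*)$ are active at $x^1$, and the $a_i^*$ are linearly independent. We have $k\le n-1$, since otherwise the proof of Lemma 3.4(i) would make $x^1$ strongly unique.

Let $\nu:=\sum_i\nu_i\delta_{\tau_i}$, and let $\mu$ be the multiplier of $\pi$. Then $\|c-\int a\,d\nu\|_1\le C\varepsilon$, and

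$$\int b\,d\nu\ge(c^1)'x^1-C\varepsilon\ge\int a_t'x^1\,d\mu(t)-C\varepsilon\ge\int b\,d\mu-C\varepsilon=c'\bar x-C\varepsilon.$$

Consequently

$$\sum_i\nu_i\,s(\tau_i)\le C\varepsilon.\tag{7}$$

Move each $\tau_i$ to a nearest point of $B$. The resulting measure is supported on a proper subset of $B$, so Lemma 3.4(ii) gives

$$\theta\le C\varepsilon+nR\sum_i\nu_i\operatorname{dist}(\tau_i,B)^\beta.$$

If $\theta>C_1\varepsilon$ with $C_1$ large, then $\nu_i\operatorname{dist}(\tau_i,B)^\beta\ge\theta/(2n^2R)$ for some $i$. By $\nu_i\le L$ and (7), the index $t=\tau_i$ has the required properties. $\square$

## 4 Rough noise and almost sure stable strong uniqueness

We begin with an estimate for concave-convex functions. Its proof is a Gaussian form of the classical integration by parts for $2\times2$ Hessian determinants; compare the area estimates for monotone maps in [1]. The dimension $N$ enters only through $\mathbb E\|g\|\le\sqrt{2\log(2N)}$.

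**Lemma 4.1** *Let $V:\mathbb R\times\mathbb R^N\to\mathbb R$ be concave in $y$ and convex in $z$, with*

$$|V(y,z)-V(\tilde y,\tilde z)|\le L|y-\tilde y|+\Lambda\|z-\tilde z\|.$$

*If $g$ is standard Gaussian in $\mathbb R^N$ and $h>0$, then*

$$\mathbb E\int_{\mathbb R}|\nabla_zV(y+h,g)-\nabla_zV(y,g)|^2\,dy\le2L\Lambda h^2\,\mathbb E\|g\|.$$

**Proof.** Mollification preserves the hypotheses. By convexity, the $z$-gradients of the mollified functions converge wherever $\nabla_zV$ exists. By Fatou's lemma we may therefore assume that $V$ is smooth, with bounded derivatives of every positive order.

Put $U:=\nabla_zV$ and $\Gamma:=-\partial_y^2V$. Then

$$\|U\|_1\le\Lambda,\qquad\operatorname{div}_zU\ge0,\qquad\Gamma\ge0,\qquad\int_{\mathbb R}\Gamma\,dy\le2L.$$

Moreover,

$$|\partial_yU|^2=\tfrac12\partial_y^2|U|^2+U'\nabla_z\Gamma.\tag{8}$$

For each $y$, Gaussian integration by parts gives

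$$\mathbb E[U'\nabla_z\Gamma]=\mathbb E[\Gamma\,(g'U-\operatorname{div}_zU)]\le\Lambda\,\mathbb E[\Gamma\|g\|].$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Multiply (8) by $\chi(y/m)$, take expectations and integrate in $y$. After two integrations by parts, the first term on the right contributes $O(\Lambda^2/m)$. Letting $m\to\infty$, we obtain

$$\mathbb E\int_{\mathbb R}|\partial_yU|^2\,dy\le2L\Lambda\,\mathbb E\|g\|.$$

The Cauchy–Schwarz inequality on $[y,y+h]$ completes the proof. $\square$

For $L\ge1$, let $G_L$ be the set of pairs $(f,c)$ that have an optimal solution of norm at most $L$ and exactly one multiplier $\mu_{f,c}$, whose mass is less than $L$. On $G_L$ we have $\|c\|\le RL$, so $Q(G_L)\le C$. Define

$$D_{k,h,r}(f,c):=\sum_j\Big(\int\varphi_{r,j}\,d\mu_{f,c+he_k}-\int\varphi_{r,j}\,d\mu_{f,c}\Big)^2$$

if both $(f,c)$ and $(f,c+he_k)$ belong to $G_L$, and $D_{k,h,r}(f,c):=0$ otherwise.

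**Proposition 4.2** *Let $\xi$ be a noise of order $\alpha$ and size $\sigma$. Then $Q$-almost every pair has at most one multiplier. Moreover, for $h>0$, $0<r\le1$ and $1\le k\le n$,*

$$\int D_{k,h,r}\,dQ\le C\,\frac{h^2\,\ell(r)^{1/2}}{\sigma r^\alpha}.\tag{9}$$

**Proof.** Consider the truncated value function

$$V_L(f,c):=\min_{\|x\|\le L}\Big\{c'x+L\max_{t\in T}(f_t-a_t'x)_+\Big\}.$$

It is convex in $f$ and concave in $c$. It is $L$-Lipschitz in $f$ and in each coordinate of $c$.

Suppose that $(f,c)$ has an optimal solution of norm at most $L$ and a multiplier $\mu$ of mass at most $L$. For every $\tilde f$, the penalty term dominates $\int(\tilde f_t-a_t'x)\,d\mu(t)$. Hence

$$V_L(\tilde f,c)\ge\int\tilde f\,d\mu\quad\text{for all }\tilde f\in C(T),\text{ with equality at }\tilde f=f.\tag{10}$$

Take a countable family of nonzero functions $\psi\in H$ that is dense in $C(T)$. Fix $c$. By (G1) with $N=1$, each convex function $y\mapsto V_L(f+y\psi,c)$ is almost surely differentiable at $0$. By (10), its derivative equals $\int\psi\,d\mu$ for every multiplier as above. Letting $L$ run through the integers proves the first claim.

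Now put $\eta:=\sigma r^\alpha/C_0$. By (5) and (G1), we may write $\xi=\eta\sum_jg_j\varphi_{r,j}+\tilde\xi$. Fix $\tilde\xi$ and a vector $c$ with $c_k=0$. Lemma 4.1 applies, with $\Lambda=4^dL\eta$, to

$$V(y,z):=V_L\Big(b+\tilde\xi+\eta\sum_jz_j\varphi_{r,j},\ c+ye_k\Big).$$

By (10), $\partial V/\partial z_j=\eta\int\varphi_{r,j}\,d\mu$ whenever the corresponding pair lies in $G_L$ and $\nabla_zV$ exists. Taking the expectation over $g$, we get

$$\eta^2\,\mathbb E\int_{\mathbb R}D_{k,h,r}(f,c+ye_k)\,dy\le C\eta\,h^2\,\ell(r)^{1/2}.$$

Integrating over $\tilde\xi$, and over the other coordinates of $c$ in $[-RL,RL]$, gives (9). $\square$

**Theorem 4.3** *Assume (3), let $b\in C(T)$, and let $\xi$ be a noise of order $\alpha<2\beta$. Then almost surely, for almost every $c$, the problem $(a,b+\xi,c)$ is inconsistent, unbounded or nondegenerate. In the last case it belongs to $\operatorname{int}\Pi_{SU}$.*

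**Proof.** On each line $\{f+y\mathbf 1:y\in\mathbb R\}$ there is at most one right-hand side for which the constraints are consistent without a Slater point. Since $\mathbf 1=\varphi|_T\in H$, this event has probability zero by (G1). If the optimal value is finite, separation gives $c\in\operatorname{cl}\operatorname{cone}\{a_t,t\in T\}$, and the boundary of this cone is Lebesgue null. So $Q$-almost every pair with finite value is regular.

By Lemma 3.5(i) and Proposition 4.2, almost every such pair lies in $G_L$ for some integer $L$. Let $E\subset G_L$ be the set where the multiplier has exactly $n_0$ atoms. The case $n_0=0$ forces $c=0$. By Lemma 3.3, it remains to show that $Q(E)=0$ for $1\le n_0\le n-1$.

Translations in $c$ are continuous in $L^1(Q)$. By the Borel–Cantelli lemma, there is a sequence $h_m\downarrow0$ such that almost every $(f,c)\in E$ satisfies $(f,c+h_me_k)\in E$ for all $k$ and all large $m$.

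Fix such a pair, with multiplier $\mu=\sum_i\lambda_i\delta_{t_i}$. Since $n_0<n$, there are $u$ and $k$ with $a_{t_i}'u=0$ for all $i$ and $\|u\|=u_k=1$. Every weak limit point of $\mu_{f,c+h_me_k}$ is a multiplier of $(f,c)$, so these measures converge to $\mu$. They have the same number of atoms as $\mu$. We can therefore write them as $\sum_i\lambda_i^m\delta_{t_i^m}$, with $\lambda^m_i\to\lambda_i$ and $t_i^m\to t_i$. Since $u'c=0$,

$$h_m=u'(c+h_me_k)=\sum_i\lambda_i^m\,u'(a_{t_i^m}-a_{t_i})\le C\max_i\|t_i^m-t_i\|^\beta.$$

Fix $\zeta$ with $1/\beta<\zeta<2/\alpha$, and put $r_m:=h_m^\zeta$. For all large $m$, some $t_i^m$ is at distance at least $3r_m$ from every atom of $\mu$. By (4),

$$\liminf_{m\to\infty}\sum_{k=1}^nD_{k,h_m,r_m}(f,c)\ge\min_i\lambda_i^2>0.$$

On the other hand, (9) bounds the $Q$-integral of this sum by $C\sigma^{-1}h_m^{2-\alpha\zeta}\ell(r_m)^{1/2}$, which tends to $0$. Fatou's lemma gives $Q(E)=0$. $\square$

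## 5 Tail bounds for the radius of strong uniqueness

In this section $\xi$ is a noise of order $\alpha<2\beta$ and size $\sigma$. Put

$$q:=\alpha/\beta,\qquad p:=\max\{1,q\}\in[1,2).$$

Let $N_L$ be the set of nondegenerate pairs in $G_L$, and let $Q_L$ be the restriction of $Q$ to $N_L$. We estimate in turn the two causes of a small radius found in Lemma 3.5.

**Proposition 5.1** *For all $h>0$,*

$$Q_L(\theta\le h)\le C\sigma^{-1}h^{2-p}\,\ell(h)^{3/2}.$$

*The logarithmic factor can be omitted if $\alpha<\beta$.*

**Proof.** Let $0<\tau\le nR$ and $r:=\frac13(\tau/(nR))^{1/\beta}$. Consider a pair in $N_L$ with $\tau<w\le2\tau$. By Lemma 3.4(iii), the points of $B$ are at least $3r$ apart. For small $y>0$, the pair $(f,c+ye_k)$ lies in $N_L$, with the same set $B$ and with weights $\lambda+yA^{-1}e_k$. By (4) and Lemma 3.4(iv),

$$\liminf_{y\downarrow0}\ y^{-2}\sum_kD_{k,y,r}(f,c)\ge\sum_k|A^{-1}e_k|^2\ge\frac1{4n\tau^2}.$$

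Fatou's lemma and (9) give

$$Q_L(\tau<w\le2\tau)\le C\sigma^{-1}\tau^{2-q}\,\ell(\tau)^{1/2}.\tag{11}$$

For fixed $f$, the set of $c$ with $(f,c)\in N_L$ is a countable disjoint union of open simplices

$$\Big\{A\lambda:\ \lambda_i>0\text{ for all }i,\ \sum_i\lambda_i<L\Big\},$$

one for each optimal point that occurs. On each simplex $w$ is constant, and the part where $\min_i\lambda_i\le h/\tau$ has relative volume at most $n^2h/\tau$. Summing (11) over $\tau=2^{-i}nR$, $i\ge1$, we get

$$Q_L(\theta\le h)\le C\sigma^{-1}\sum_\tau\min\{1,h/\tau\}\,\tau^{2-q}\,\ell(\tau)^{1/2}.$$

We may assume $h\le1$. The terms with $\tau\le h$ add up to $O(h^{2-q}\ell(h)^{1/2})$. The others add up to $O(h)$ if $q<1$, and to $O(h^{2-q}\ell(h)^{3/2})$ if $q\ge1$. $\square$

For a pair in $N_L$ put

$$s_r:=\inf\{s(t):t\in T,\ \operatorname{dist}(t,B)\ge r\}\in(0,+\infty].$$

The next result is an isolation lemma in the spirit of [3], proved by translating Gaussian measures, as in [8]. We need it in a relative form, within the rare event $\{\theta\le h\}$.

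**Lemma 5.2** *For $h,\eta>0$, $0<r\le1$ and $Z\ge1$,*

$$Q_L(\theta\le h,\ s_r\le\eta)\le\frac{CZ\eta}{\sigma r^\alpha}\,Q_L(\theta\le h)+Cr^{-nd}e^{-Z^2/2}.$$

**Proof.** Fix $c$. Split the event $\{(b+\xi,c)\in N_L,\ \theta\le h\}$ into disjoint events $E_J$, according to the value of the set $J:=\{j_{r/3}(t),t\in B\}$. There are at most $Cr^{-nd}$ of them. For given $J$, put

$$\psi:=\prod_{j\in J}(1-\varphi_{r/3,j})\ge0.$$

On $E_J$, (4) shows that $\psi=0$ on $B$ and that $\psi=1$ at distance at least $r$ from $B$. The function $1-\psi$ is supported in at most $n$ cubes of side $4r/3$, and its derivatives of order $k$ are $O(r^{-k})$. As in (5), $\|\psi\|_H\le K:=C\sigma^{-1}r^{-\alpha}$.

If $\xi\in E_J$ and $y\ge0$, then replacing $\xi$ by $\xi-y\psi$ changes neither the solution, nor $B$, nor the multiplier. It increases $s_r$ by exactly $y$. Let

$$S:=E_J\cap\{s_r\le\eta\}\cap\{|\hat\psi|\le ZK\}.$$

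Since $0<s_r\le\eta$ on $S$, the sets $S-i\eta\psi$, $i=0,1,\dots$, are disjoint subsets of $E_J$. By (G2), each one with $i\eta\le1/(ZK)$ has probability at least $e^{-3/2}\mathbb P(S)$. Hence $\mathbb P(S)\le e^{3/2}ZK\eta\,\mathbb P(E_J)$.

Also $\mathbb P(|\hat\psi|>ZK)\le2e^{-Z^2/2}$. Sum over $J$ and integrate over $\|c\|\le RL$. $\square$

**Theorem 5.3** *Assume (3), let $b\in C(T)$, and let $\xi$ be a noise of order $\alpha<2\beta$ and size $\sigma$. Put $p=\max\{1,\alpha/\beta\}$. Then, for $0<\varepsilon\le1$, the problem $\pi=(a,b+\xi,c)$ satisfies*

$$Q\big(\pi\text{ is }R\text{-regular},\ \gamma(\pi)<\varepsilon\big)\le C\sigma^{-1}\,\varepsilon^{2-p}\,\ell(\varepsilon)^{3/2},\tag{12}$$

$$Q\big(\pi\text{ is }R\text{-regular},\ \rho(\pi)<\varepsilon\big)\le C\sigma^{-2}\,\varepsilon^{2/p-1}\,\ell(\varepsilon)^{4}.\tag{13}$$

*The constant depends only on $n,d,\alpha,\beta,R$. If $\alpha<\beta$, the logarithmic factor in (12) can be omitted.*

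**Proof.** Take $L$, $C_1$ and $\varepsilon_0$ from Lemma 3.5. By Theorem 4.3, almost every $R$-regular pair lies in $N_L$. So (12) follows from Lemma 3.4(i) and Proposition 5.1.

For (13) we may assume $\varepsilon\le\varepsilon_0$. Put $h_0:=C_1\varepsilon^{1/p}\ge C_1\varepsilon$. By Proposition 5.1,

$$Q_L(\theta\le h_0)\le C\sigma^{-1}\varepsilon^{2/p-1}\ell(\varepsilon)^{3/2}.$$

Consider now an $R$-regular pair in $N_L$ with $\theta>h_0$ and $\rho<\varepsilon$. Let $t$ and $\delta$ be given by Lemma 3.5(ii). Choose $h=2^ih_0$ and $r=2^{-j}$, with $i\ge1$ and $j\ge0$, such that $h/2<\theta\le h$ and $r\le\delta<2r$. Then

$$h_0\le h\le C,\qquad h/C\le r^\beta\le1,\qquad s_r\le C\varepsilon r^\beta/h.$$

The first two conditions leave at most $C\ell(\varepsilon)^2$ pairs $(h,r)$. For each of them, $r^{\beta-\alpha}\le Ch^{1-p}$.

Take $Z=C\ell(\varepsilon)^{1/2}$, with a constant so large that $r^{-nd}e^{-Z^2/2}\le\varepsilon$ for all these $r$. By Lemma 5.2 and Proposition 5.1, each pair $(h,r)$ contributes at most

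$$C\sigma^{-2}\ell(\varepsilon)^2\,\frac{\varepsilon\,r^{\beta-\alpha}}{h}\,h^{2-p}+C\varepsilon\ \le\ C\sigma^{-2}\ell(\varepsilon)^2\,\varepsilon\,h_0^{2-2p}+C\varepsilon\ \le\ C\sigma^{-2}\ell(\varepsilon)^2\,\varepsilon^{2/p-1}.$$

Summing over the pairs gives (13). $\square$

When the noise is rougher than the gradients, parametric analysis in the costs behaves as in ordinary linear programming.

**Corollary 5.4** *In Theorem 5.3, let $\alpha<\beta$, and fix a direction in $\mathbb R^n$. Almost surely, almost every line with that direction has the following property. On each of its compact segments of costs $c$ for which $(a,b+\xi,c)$ is regular, the optimal value is piecewise linear with finitely many pieces.*

**Proof.** Fix an integer $R$ for which (3) holds. For a given line, let $X_\varepsilon$ be the length of the set of its costs for which the problem is $2R$-regular and $\gamma<\varepsilon$. By (12) without the logarithm, Fubini's theorem and Fatou's lemma, $\liminf_mmX_{1/m}<\infty$ almost surely for almost every line.

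Costs near an $R$-regular cost are $2R$-regular. By (2), $M$ distinct $R$-regular costs on the line with $\gamma=0$ therefore force $X_\varepsilon\ge M\varepsilon/\sqrt n$ for small $\varepsilon$. So there are only finitely many such costs. A compact segment of regular costs is $R$-regular for a single $R$. By (2), the solution is constant between consecutive exceptional costs. $\square$

The following example shows that, for $\beta=1$, the exponents in (12) and (13) cannot be increased. The counting argument adapts the one used by Handa [15] in dimension one; see also [20].

**Example 5.5** *Let $T=[0,1]^d$, $n=d+1$, $a_t=(1,t)$ and $b_t=-|t|^2$. Let $\xi$ be a Matérn field of order $\alpha\in(0,2)$. Put $\bar p=1$ if $\alpha\le1$, and take any $\bar p\in(1,\alpha)$ otherwise. For a suitable $R$ and all small $\varepsilon$, the left-hand sides of (12) and (13) are at least positive multiples of $\varepsilon^{2-\bar p}$ and $\varepsilon^{2/\bar p-1}$, respectively.*

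Here the feasible points are the affine majorants $P$ of $f=b+\xi$. For $c=\lambda(1,y)$ the objective is $\lambda P(y)$. Put $\eta=1/100$, and restrict attention to $\lambda\in[1,2]$, $y\in[\frac13,\frac23]^d$ and $\|\xi\|\le\eta^2$. The last event has positive probability by (G3). All these problems are $R$-regular for an $R$ that depends only on $d$.

Write an optimal majorant as $P(t)=b_t+|t-y|^2+u_0+u'(t-y)$. Optimality gives $u_0\le\eta^2$, and feasibility at $y$ gives $u_0\ge-\eta^2$. Feasibility on the sphere $|t-y|=\eta$ then gives $|u|\le3\eta$. It follows that every active index satisfies $|t-y|\le4\eta$.

Let $y$ run along a segment parallel to $e_1$, with $y_1$ going from $\frac13$ to $\frac23$. Since $\nabla P=-2y+u$, the optimal gradients at its two ends differ by more than $\frac12$. Divide the segment into closed intervals of a small length $h$. Call an interval *exceptional* if it contains a point $y^0$ at which $\gamma=0$. By (2), the solution is constant on every other interval, so at least one interval is exceptional. On an exceptional interval, $\gamma\le2h$ and $\rho\le2h$. By Fubini's theorem, this settles the case $\alpha\le1$.

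Now let $\alpha>1$. Restrict further to an event of positive probability on which $\nabla f$ is $(\bar p-1)$-Hölder with a fixed constant $K\ge1$. Active indices are interior points of $T$, so $P-f$ and its gradient vanish there. Thus

$$0\le(P-f)(t+v)\le K|v|^{\bar p}\qquad\text{for active }t\text{ and }|v|\le\tfrac1{10}.\tag{14}$$

For $\lambda=1$, a multiplier is a probability measure with barycenter $y$. Integrating (14) against it shows that every feasible $\tilde P$ satisfies $(\tilde P-P)(y+v)\ge-K|v|^{\bar p}$.

Let $\tilde P$ be optimal for some $\tilde y$ with $|\tilde y-y|\le h$. The affine function $\tilde P-P$ is nonpositive at $\tilde y$, and it is at least $-K(2h)^{\bar p}$ on the ball of radius $h$ around $\tilde y$. So $|\nabla\tilde P-\nabla P|\le4Kh^{\bar p-1}$. Hence at least $h^{1-\bar p}/(8K)$ intervals are exceptional, and their total length is at least $h^{2-\bar p}/(8K)$. This proves the claim for $\gamma$.

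Finally, let $y=y^0+v$ lie in an exceptional interval, and let $P$ be optimal for $y^0$. By Carathéodory's theorem and the proof of Lemma 3.4(i), the problem at $y^0$ has a multiplier with at most $d$ atoms $t_i$. Replace $f$ by $P$ at the points $t_i+v$, and by $f-h^{\bar p}$ elsewhere. By (14), this perturbation has size at most $Kh^{\bar p}$. In the new problem $P$ is optimal for $y$. So is $P$ plus any small affine function that vanishes at the points $t_i+v$. Hence $\rho\le Kh^{\bar p}$ on the exceptional intervals, which proves the claim for $\rho$.

## 6 Prevalence and the smoothness threshold

Let $T=[0,1]^d$. For $\kappa\ge0$, let $C^\kappa(T)$ be the usual Hölder space; for integer $\kappa$ it is the space of $\kappa$ times continuously differentiable functions. Put

$$\Pi^\kappa:=C^\kappa(T)^{n+1}\times\mathbb R^n\subset\Pi.$$

A subset of a Banach space is *shy* if it is contained in a Borel set all of whose translates are null for some compactly supported Borel probability measure. A property holds for *almost every* element, or is *prevalent*, if it fails only on a shy set [6, 18]. In finite dimensions the shy sets are the Lebesgue null sets. The interior of $\Pi_{SU}$ is still taken in $\Pi$.

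**Theorem 6.1** *Let $n\ge2$, $d\ge1$ and $\kappa\ge0$. The problems of $\Pi^\kappa$ that have finite value and do not belong to $\operatorname{int}\Pi_{SU}$ form a shy set if and only if $0<\kappa<2$. More precisely:*

*(i) If $0<\kappa<2$, almost every problem of $\Pi^\kappa$ is inconsistent, unbounded or nondegenerate.*

*(ii) If $\kappa\ge2$, the solvable problems outside $\Pi_{SU}$ contain a nonempty open subset of $\Pi^\kappa$.*

*(iii) The solvable problems outside $\Pi_{SU}$ do not form a shy subset of $\Pi^0$.*

**Proof.** (i) Put $\beta:=\min\{\kappa,1\}$ and choose $\alpha\in(\kappa,2\beta)$. Let $\xi$ be a Matérn field of order $\alpha$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^n$. The paths of $\xi$ lie in a Hölder space that embeds compactly in $C^\kappa(T)$. So the law of $(0,\xi,g)$ gives positive mass to a compact subset of $\Pi^\kappa$. By Theorem 4.3, it gives zero mass to every translate of the exceptional set. Its normalized restriction to the compact subset is the required measure.

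(ii) Put $\tau_i:=(i/n,\frac12,\dots,\frac12)$ for $i=1,\dots,n-1$, and consider

$$a_t=(1,t_1,\dots,t_1^{n-1}),\qquad b_t=-\prod_{i=1}^{n-1}\Big(t_1-\frac in\Big)^2-\sum_{j=2}^d\Big(t_j-\frac12\Big)^2,\qquad c=\sum_{i=1}^{n-1}a_{\tau_i}.$$

A feasible point is a polynomial of degree less than $n$ that is nonnegative at the points $i/n$, and the objective is the sum of these values. Thus $0_n$ is optimal. Any optimal polynomial vanishes at each $i/n$, and by feasibility these zeros are double. Since $2(n-1)\ge n$, the solution $0_n$ is unique.

The Slater condition also holds. Hence all uniformly close problems satisfy the Slater condition, are solvable, and have their solutions close to $0_n$ (see [10, Chapter 10]).

For a problem that is close in $\Pi^2$, the slack at a solution is therefore $C^2$-close to $-b$. The function $-b$ vanishes only at the points $\tau_i$, where its Hessian is positive definite. So the slack is positive outside $n-1$ small balls, and it is strictly convex and nonnegative on each of them. At most $n-1$ indices are active, and (6) excludes strong uniqueness. Since $\Pi^\kappa$ embeds continuously in $\Pi^2$, this proves (ii). A nonempty open set is not shy.

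(iii) Let $M$ be a compactly supported probability measure on $\Pi^0$. Let $X$ be a Borel set containing all solvable problems outside $\Pi_{SU}$. We must find a translate of $X$ with positive measure.

Fix a small $\eta>0$, depending only on $n$. After translating $M$, there is a compact set $K$ with $M(K)>0$ whose elements $k=(k^a,k^b,k^c)$ have norm at most $\eta$. Let $\omega$ be a common continuous, nondecreasing modulus of continuity of the functions $(k^a,k^b)$.

Take a Cantor set $Y\subset[0,1]^{n-1}$ of positive Lebesgue measure, and a homeomorphism $u\mapsto(\epsilon_j(u))_{j\ge1}$ from $Y$ onto $\{0,1\}^{\mathbb N}$. By compactness, points whose $j$-th digits differ are at distance at least some $g_j>0$. Choose $r_j>0$ with $r_1\le\frac12$, $r_{j+1}\le r_j/3$ and $\omega(2r_j)\le\eta g_j^2$. Then

$$\iota(u):=\Big(\sum_jr_j\epsilon_j(u),0,\dots,0\Big)$$

embeds $Y$ in $T$. Looking at the first digit in which two points differ, we get

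$$\big\|(k^a,k^b)_{\iota(u)}-(k^a,k^b)_{\iota(v)}\big\|\le\eta\,|u-v|^2\qquad(k\in K,\ u,v\in Y).\tag{15}$$

Extend $\iota^{-1}$ to a continuous map $U:T\to[0,1]^{n-1}$, with a continuous modulus of continuity $\omega_1\ge\omega$. Let $\delta(t):=\operatorname{dist}(t,\iota(Y))$. For a large constant $C_2$, depending only on $n$, define

$$a_t:=(1,U(t)),\qquad b_t:=-|U(t)|^2-\delta(t)-C_2\,\omega_1(\delta(t)).$$

Fix $k\in K$ and $u\in Y$. The system with coefficients $(a+k^a,b+k^b)$ satisfies the Slater condition. Let $x=(x_1,-2u)$, where $x_1$ is chosen so that the constraint $\iota(u)$ holds with equality. Then $\|x\|$ is bounded in terms of $n$.

By (15), the slack of $x$ at $\iota(v)$ is at least $(1-\eta-n\eta\|x\|)\,|v-u|^2$, which is positive for $v\ne u$. Comparison with a nearest point of $\iota(Y)$ shows that the slack at any other $t$ is at least $\delta(t)>0$, provided $C_2$ is large. So $x$ is feasible and has exactly one active index. By (6), the problem is solvable and outside $\Pi_{SU}$ for every cost in

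$$\Gamma_k:=\{\lambda\,(a+k^a)_{\iota(u)}:\ \lambda>0,\ u\in Y\}.$$

Normalizing the first coordinate of $(a+k^a)_{\iota(u)}$ to $1$ gives a vector $(1,\Phi(u))$. By (15) and $\|k^a\|\le\eta$, the map $\Phi$ differs from the identity by a map with Lipschitz constant $O(\eta)$. So $\Phi$ has a Lipschitz inverse. Therefore $\Phi(Y)$ and $\Gamma_k$ have positive Lebesgue measure. By Fubini's theorem,

$$\int_{\mathbb R^n}M\{k:(a,b,y)+k\in X\}\,dy>0,$$

and some translate of $X$ has positive measure. $\square$

**Remark 6.2** Shy sets have empty interior, and $\Pi^1$ is dense in $\Pi^0$. So (i) implies that the stably strongly unique problems are open and dense among the regular problems of $\Pi^0$, although the exceptional set is not shy.

By (ii) and (G3), Theorem 4.3 with $\beta=1$ fails for Matérn noise of every order $\alpha>2$. We do not decide the endpoint $\alpha=2\beta$ of Theorem 4.3, which is not needed for Theorem 6.1.

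We finish with uniform approximation. By Mairhuber's theorem [19], a cube of dimension $d\ge2$ carries no Haar space of dimension two or more, so the classical guarantee of strong uniqueness (see [13]) is not available. Its conclusion still holds almost everywhere when both the function and the approximating basis vary.

**Corollary 6.3** *Let $T=[0,1]^d$, $m\ge1$ and $0<\kappa<2$. For almost every $(f,v_1,\dots,v_m)\in C^\kappa(T)^{m+1}$, the best uniform approximation of $f$ from $\operatorname{span}\{v_1,\dots,v_m\}$ is strongly unique, and the error attains its maximum modulus at exactly $m+1$ points. Strong uniqueness persists under uniformly small perturbations of $f,v_1,\dots,v_m$.*

**Proof.** Take $\alpha$ and $\beta$ as in the proof of Theorem 6.1(i). Add independent Matérn fields of order $\alpha$ to $m+1$ arbitrary functions of class $C^\kappa$, and call the results $f$ and $v=(v_1,\dots,v_m)$. As before, it suffices to show that the problem

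$$\operatorname{Inf}\ x_0\quad\text{s.t.}\quad x_0\pm v(t)'x\ge\pm f(t),\ t\in T,\tag{16}$$

is almost surely nondegenerate.

Let $T_+$ and $T_-$ be disjoint finite unions of closed dyadic cubes in $T$, not both empty. Take a smooth compactly supported $\chi$ with $\chi=\pm1$ on $T_\pm$, and consider

$$\operatorname{Inf}\ x_0\quad\text{s.t.}\quad x_0+\chi(t)v(t)'x\ge\chi(t)f(t),\ t\in T_+\cup T_-.\tag{17}$$

By (G1), we may write $v=\tilde v-\chi u$, where $u\in\mathbb R^m$ has a density and is independent of $(\tilde v,f)$. The substitution $y_0=x_0-u'x$ turns (17) into a problem with gradients $(1,\chi\tilde v)$, right-hand side $\chi f$ and cost $(1,u)$.

These gradients are $\beta$-Hölder. Multiplication by $\chi$ is bounded on $W^{\alpha+d/2,2}$, and $\chi^2=1$ on $T_+\cup T_-$, so the random part of $\chi f$ is a noise of order $\alpha$ there. Apply Theorem 4.3 conditionally on $\tilde v$. Its conclusion is invariant under positive scaling of the cost, so it holds for almost every cost of the form $(1,u)$. Thus, almost surely, each of the countably many problems (17) is nondegenerate if its value is finite.

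Almost surely $f\notin\operatorname{span}\{v_1,\dots,v_m\}$, so an optimal solution $(x_0,x)$ of (16) has $x_0>0$. The sets where $f-v'x=x_0$ and where $f-v'x=-x_0$ are then disjoint and compact. Choose $T_+$ and $T_-$ to be neighborhoods of them in $T$. The constraints of (16) omitted in (17) have slack bounded away from zero. By convexity, $(x_0,x)$ also solves (17), with the same active constraints. Hence (17) is nondegenerate, and so is (16). $\square$
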